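# A Short Proof of the Error Bound for Operation Events in a Troubleshooting Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main error bound in the troubleshooting framework of Warnquist, Kvarnström, and Doherty. The bound concerns their combined model, in which faults arise independently at constant rates. It limits the error that one period of vehicle operation introduces in a marginal fault probability.

The known proof estimates the coefficients of an algebraic expansion in ten cases. We instead write the error as the expected value of a single three-valued function. This also gives a stronger bound: its second term is at most half of the original one, and equality can occur.

The published statement differs from what its proof uses in a pair of time indices and in the definition of one quantity. We prove it with the time indices of that proof, for both definitions of the quantity, and show that it is false with the printed indices.

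## 1 Introduction

This paper is about the accuracy of a method for tracking fault probabilities in trucks and buses. A system that recommends tests and repairs must revise these probabilities whenever the vehicle is examined, repaired, or driven [7]. The number of possible fault combinations is exponential in the number of faults, so the system has to work with a compact approximation. It is then important to know how much accuracy an update can lose.

### 1.1 Background

Two common approximations are to allow at most one fault [3] and to treat the faults as independent, as in the fully factored Boyen-Koller algorithm [1]. The *combined model* of Warnquist et al. [6] uses both ideas. It stores the probability of having no fault, of each single fault, and of having several faults. An auxiliary model with independent faults decides how the last of these is divided among the fault combinations.

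The accuracy guarantee for this method is Theorem 2 of [6], which we regard as the main theorem of that paper. It bounds the error caused by an *operation event*, that is, a period during which the vehicle is driven and new faults may occur. Its proof [6, Appendix A.2] substitutes the update formulas into the error and collects three families of coefficients. These are estimated in ten cases, and the estimates are then added so that their leading terms cancel. We are not aware of any other proof.

### 1.2 Contributions

We prove the bound without expanding the update formulas. The error is the expected value of a function of the set of present faults, and this function has expected value zero in the auxiliary model. Subtracting the two expectations performs the cancellation at the outset. What remains is to see how much the function can change when faults are added, which takes two one-line cases. The argument uses only finite sums and no lemma or theorem of [6].

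The same argument reduces the second term of the bound by at least a half. Two examples show that neither term of the new bound can be multiplied by a constant smaller than one.

We first recall the model and the inference method, and then state the results. A discussion of related work and a conclusion follow. The proof of the theorem is in Appendix A.

## 2 Diagnostic Model

The model is that of [6], written in terms of random sets. We leave out symptoms and observations, since they do not affect how faults evolve during operation.

### 2.1 Variables

Let $\mathcal I_{\mathsf F}$ be a finite set of faults. Each fault $j$ has a failure rate $\lambda_j\ge0$, and $\Lambda=\sum_j\lambda_j$. The faults that are present at time step $t$ form a random set $X^t\subseteq\mathcal I_{\mathsf F}$.

### 2.2 Operation Events

During an operation event of duration $\Delta\ge0$, present faults remain, and each absent fault $j$ occurs independently with probability $1-e^{-\lambda_j\Delta}$. Equivalently,

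$$X^{t+1}=X^t\cup B,$$

where the random set $B$ is independent of everything at time $t$ and contains each $j$ independently with probability $1-e^{-\lambda_j\Delta}$. We write

$$q=\Pr(B\neq\emptyset)=1-e^{-\Lambda\Delta}.$$

## 3 Diagnostic Inference

### 3.1 Combined State

**Definition 1** (Combined State [6])**.** A *combined state* $s$ specifies nonnegative numbers $p_{\mathsf{NF}}(s)$, $p_\varphi(s,j)$ for $j\in\mathcal I_{\mathsf F}$, and $p_{\mathsf{MF}}(s)$ with sum one. It also specifies numbers $p_{\mathsf f}(s,j)\in[0,1]$ for $j\in\mathcal I_{\mathsf F}$.

The *independent model* of $s$ is a random set $\tilde X^t$ that contains each fault $j$ independently with probability $p_{\mathsf f}(s,j)$. Let $N^t=|\tilde X^t|$. We assume that $\Pr(N^t>1)>0$, so that we can condition on this event; Remark 1 in the appendix covers the convention that [6] uses otherwise. Put

$$\rho(x)=\Pr(\tilde X^t=x\mid N^t>1),\qquad r_i^t=\Pr(i\in\tilde X^t\mid N^t>1).$$

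The prior distribution defined by $s$ is

$$\Pr(X^t=x)=\begin{cases}p_{\mathsf{NF}}(s)&\text{if }x=\emptyset,\\ p_\varphi(s,j)&\text{if }x=\{j\},\\ p_{\mathsf{MF}}(s)\rho(x)&\text{if }|x|>1.\end{cases}\tag{1}$$

The marginal probability that $s$ assigns to fault $i$ is therefore

$$\bar p_{\mathsf f}(s,i)=p_\varphi(s,i)+p_{\mathsf{MF}}(s)\,r_i^t.\tag{2}$$

### 3.2 Transitions

After an operation event, the method of [6] replaces $s$ with the combined state $s'$ given by

$$p_{\mathsf f}(s',j)=1-e^{-\lambda_j\Delta}\big(1-p_{\mathsf f}(s,j)\big),\tag{3}$$

$$p_{\mathsf{NF}}(s')=e^{-\Lambda\Delta}p_{\mathsf{NF}}(s),\tag{4}$$

$$p_\varphi(s',j)=e^{-(\Lambda-\lambda_j)\Delta}\Big(p_\varphi(s,j)+(1-e^{-\lambda_j\Delta})p_{\mathsf{NF}}(s)\Big),\tag{5}$$

with the remaining probability assigned to $p_{\mathsf{MF}}(s')$. The quantities $\tilde X^{t+1}$, $N^{t+1}$, $r_i^{t+1}$, and $\bar p_{\mathsf f}(s',i)$ are defined from $s'$ as above.

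The exact posterior probability of fault $i$ is $\Pr(i\in X^t\cup B)$, so the error of the transition is

$$\operatorname{err}_i=\bar p_{\mathsf f}(s',i)-\Pr(i\in X^t\cup B).$$

In [6], these two terms are also written $\Pr(f_i^{t+1}\mid N^{t+1}>1)$ and $\Pr(f_i^{t+1}\mid N^t>1)$.

### 3.3 Error Bound

The disagreement between the prior and the independent model is measured by

$$\begin{aligned}\varepsilon_{\mathsf{NF}}&=p_{\mathsf{NF}}(s)-\Pr(N^t=0),\\ \varepsilon_j&=p_\varphi(s,j)-\Pr(\tilde X^t=\{j\}),\\ \varepsilon_{\mathsf{MF}}&=p_{\mathsf{MF}}(s)-\Pr(N^t>1).\end{aligned}$$

These numbers sum to zero. Let

$$\delta=\tfrac12\Big(|\varepsilon_{\mathsf{NF}}|+|\varepsilon_{\mathsf{MF}}|+\sum_{j}|\varepsilon_j|\Big).$$

**Theorem 1** (Error of One Operation Event)**.** *Let the prior be defined by a combined state $s$ with $\Pr(N^t>1)>0$, and let one operation event of duration $\Delta\ge0$ occur. Then for every fault $i$,*

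$$\big|\operatorname{err}_i-(r_i^{t+1}-r_i^t)\,\varepsilon_{\mathsf{MF}}\big|\le q\,\delta.\tag{6}$$

*In particular,*

$$|\operatorname{err}_i|\le|r_i^{t+1}-r_i^t|\,|\varepsilon_{\mathsf{MF}}|+q\,\delta.\tag{7}$$

*Proof.* See A.1. □

The statement of Theorem 2 in [6] differs in two places from what its proof uses.

- The statement has the time indices $t-1$ and $t$ in the first term, whereas the proof has $t$ and $t+1$ [6, Eq. (56)]. Example 2 shows that the printed indices cannot be kept.
- The statement defines $\varepsilon_j$ with the conditional probability $\Pr(j\in\tilde X^t\mid N^t=1)$, whereas the proof needs the joint probability used above [6, Eqs. (48) and (58)]. Here both definitions give a true bound.

**Corollary 1** (Bound of Warnquist et al. [6, Theorem 2])**.** *Under the assumptions of Theorem 1,*

$$|\operatorname{err}_i|\le|r_i^{t+1}-r_i^t|\,|\varepsilon_{\mathsf{MF}}|+(1-e^{-\Lambda\Delta})\Big(2|\varepsilon_{\mathsf{NF}}|+|\varepsilon_{\mathsf{MF}}|+|\varepsilon_i|+\sum_j|\varepsilon_j|\Big).\tag{8}$$

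*If $\Pr(N^t=1)>0$, this also holds with every $\varepsilon_j$ replaced by $\hat\varepsilon_j=p_\varphi(s,j)-\Pr(j\in\tilde X^t\mid N^t=1)$.*

*Proof.* The last factor in Eq. (8) is at least $2\delta$, so the first claim follows from Eq. (7).

For the second claim, $\delta$ is the sum of the negative parts of $\varepsilon_{\mathsf{NF}}$, $\varepsilon_{\mathsf{MF}}$, and the $\varepsilon_j$, because these numbers sum to zero. Since $\Pr(\tilde X^t=\{j\})\le\Pr(j\in\tilde X^t\mid N^t=1)$, we have $-\varepsilon_j\le-\hat\varepsilon_j\le|\hat\varepsilon_j|$. Hence $\delta\le|\varepsilon_{\mathsf{NF}}|+|\varepsilon_{\mathsf{MF}}|+\sum_j|\hat\varepsilon_j|$, and Eq. (7) applies again. □

### 3.4 Examples

In both examples $\mathcal I_{\mathsf F}=\{1,2,3\}$ and $\lambda_1=\lambda_2=0$. Only fault 3 can then occur during operation, and it does so with probability $q\in(0,1)$.

**Example 1** (Equality)**.** Let $p_{\mathsf f}(s,j)=1/2$ for all $j$, $p_{\mathsf{NF}}(s)=1/8$, and $p_{\mathsf{MF}}(s)=1/2$. Let $p_\varphi(s,j)$ be $0$, $1/4$, and $1/8$ for $j=1,2,3$. Then $\varepsilon_{\mathsf{MF}}=0$ and $\delta=1/8$.

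The exact probability of fault 1 stays at $3/8$. After the event,

$$p_\varphi(s',1)=0,\qquad p_{\mathsf{MF}}(s')=\frac{2+q}{4},\qquad r_1^{t+1}=\frac{(3+q)/8}{(2+q)/4},$$

so $\bar p_{\mathsf f}(s',1)=(3+q)/8$. Thus $\operatorname{err}_1=q/8=q\delta$, and Eq. (7) holds with equality. The right-hand side of Eq. (8) is $3q/8$.

**Example 2** (The First Term)**.** Let $p_{\mathsf{MF}}(s)=1$, $p_{\mathsf f}(s,1)=p_{\mathsf f}(s,2)=q$, and $p_{\mathsf f}(s,3)=0$. Then $X^t=\{1,2\}$ with certainty, $r_3^t=0$, and $\varepsilon_{\mathsf{MF}}=1-q^2$. After the event, $p_{\mathsf{MF}}(s')=1$ and $p_{\mathsf f}(s',j)=q$ for all $j$. This gives

$$r_3^{t+1}=\frac{2-q}{3-2q},\qquad \operatorname{err}_3=\frac{2-q}{3-2q}-q.$$

As $q\to0$, both the error and the first term of Eq. (7) tend to $2/3$, while the second term tends to zero. The coefficient of the first term can therefore not be reduced.

Now suppose that the preceding event left the state unchanged, as an operation event of duration zero does. Then $r_3^{t-1}=r_3^t$, so the first term vanishes if it is given the printed indices. The rest of Eq. (8) is at most $4q$ under either definition of $\varepsilon_j$. For $q=0.1$ this is $0.4$, but the error exceeds $0.57$.

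## 4 Related Work

The closest work is that of Warnquist et al. [6], to whom the model, the inference method, and the bound in Eq. (8) are due. Their proof already separates the change in $r_i$ from a remainder proportional to $q$, and it already uses the fact that the discrepancies sum to zero. Our proof differs in making this separation before any estimate is taken, so that the coefficients never have to be computed.

The techniques that we use are standard. Driving two Markov chains with the same random input, and bounding a difference of expectations by the total variation distance, are both described by Levin et al. [4]. Here the common input is $B$, and $\delta$ is the total variation distance between $X^t$ and $\tilde X^t$. Centering a test function at its conditional mean is a usual way to compare normalized measures in filtering theory, see e.g. Del Moral [2]. Our contribution is the application of these techniques to the combined model, together with the estimate on the increments of the test function.

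Other error bounds for approximate inference in dynamic Bayesian networks address different questions. Boyen and Koller [1] bound the expected relative entropy error over an entire run in terms of the mixing rate of the process. Pfeffer [5] bounds the expected marginal error for a class of separable models with two hidden variables. Theorem 1 needs no mixing assumption, but it concerns one event and does not bound the error accumulated over a sequence of events.

## 5 Conclusion

We have given a short proof of the bound of Warnquist et al. on the marginal error of one operation event in the combined model, with its time indices corrected. The error equals $(r_i^{t+1}-r_i^t)\varepsilon_{\mathsf{MF}}$ up to a remainder of absolute value at most $(1-e^{-\Lambda\Delta})\delta$, and this estimate can hold with equality.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Fix the fault $i$, and write $r=r_i^t$ and $r'=r_i^{t+1}$. For $x\subseteq\mathcal I_{\mathsf F}$, define

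$$g(x)=\begin{cases}0&\text{if }|x|\le1,\\ r'&\text{if }|x|>1\text{ and }i\notin x,\\ r'-1&\text{if }|x|>1\text{ and }i\in x.\end{cases}$$

All values of $g$ lie in $[r'-1,r']$.

**The error as an expectation.** The set $X^t\cup B$ is empty exactly when both sets are empty. It equals $\{j\}$ exactly when $B\subseteq\{j\}$ and either $X^t=\{j\}$, or $X^t=\emptyset$ and $j\in B$. Eqs. (4) and (5) are the probabilities of these events, and so $p_{\mathsf{MF}}(s')=\Pr(|X^t\cup B|>1)$. In the definition of $\operatorname{err}_i$, the probability of the single fault $i$ therefore cancels by Eq. (2), leaving

$$\operatorname{err}_i=r'\Pr(|X^t\cup B|>1)-\Pr(|X^t\cup B|>1,\ i\in X^t\cup B)=E\,g(X^t\cup B).$$

By Eq. (3), $\tilde X^t\cup B$ has the distribution of $\tilde X^{t+1}$. The definition of $r'$ thus says that

$$E\,g(\tilde X^t\cup B)=0.$$

Let $\nu(x)=\Pr(X^t=x)-\Pr(\tilde X^t=x)$. By Eq. (1), $\nu$ equals $\varepsilon_{\mathsf{NF}}$ at $\emptyset$, $\varepsilon_j$ at $\{j\}$, and $\varepsilon_{\mathsf{MF}}\rho(x)$ when $|x|>1$. Hence

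$$\sum_x\nu(x)=0,\qquad\sum_x|\nu(x)|=2\delta,\qquad\sum_x\nu(x)g(x)=(r'-r)\,\varepsilon_{\mathsf{MF}}.$$

Subtracting the two expectations, and using that $B$ is independent of $X^t$ and $\tilde X^t$, we get

$$\operatorname{err}_i-(r'-r)\,\varepsilon_{\mathsf{MF}}=E\sum_x\nu(x)\big(g(x\cup B)-g(x)\big).\tag{9}$$

**The increments.** For each fixed $B$, the increments $g(x\cup B)-g(x)$ lie in one interval of length one:

- If $i\notin B$, the increment is $0$ when $|x|>1$ and $g(x\cup B)$ otherwise, so it lies in $[r'-1,r']$.
- If $i\in B$, the increment is $0$ when $|x\cup B|\le1$ and $r'-1-g(x)$ otherwise, so it lies in $[-1,0]$.

Since $\nu$ sums to zero, we may subtract the midpoint of the interval from every increment without changing the sum in Eq. (9). That sum therefore has absolute value at most $\frac12\sum_x|\nu(x)|=\delta$. It vanishes when $B=\emptyset$, and $\Pr(B\ne\emptyset)=q$. This proves Eq. (6), and Eq. (7) follows by the triangle inequality. □

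**Remark 1** (Conditions of Probability Zero)**.** When $\Pr(N^t>1)=0$, the prior in Eq. (1) is not defined by conditioning. In [6], $r_i^t$ is then set to $0$ or $1$ by convention, and similarly at time $t+1$. The exact posterior is computed there as $1-e^{-\lambda_i\Delta}(1-\bar p_{\mathsf f}(s,i))$.

Theorem 1 and Corollary 1 remain true with these conventions. Let $\rho$ be any distribution on sets of more than one fault under which $i$ has probability $r_i^t$. Such a distribution exists after adding two dummy faults whose rates and state values are zero. Then $\Pr(i\in X^t\cup B)$ is the posterior just given. The proof uses conditioning only through the identities

$$\Pr(\tilde X^t=x)=\rho(x)\Pr(N^t>1)\quad\text{for }|x|>1,$$

$$\Pr(i\in\tilde X^{t+1},\,N^{t+1}>1)=r'\Pr(N^{t+1}>1),$$

and each of these holds trivially when its condition has probability zero.
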